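# Almost-Linear Search without a Critic in Deterministic State Spaces of Bounded Setback

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitehead [1991] showed that an external critic makes reinforcement learning tractable in state spaces where, among other conditions, no action moves the learner more than one step further from the goal. We ask how far that result can be improved, and how much of it is due to the critic.

Consider a deterministic state space with $m$ state-action pairs, in which every state is within $k$ steps of the goal and no action increases that distance by more than a constant. Actions need not be invertible. With a perfect critic, the worst-case number of steps needed to reach the goal is $\Theta(m)$. Without one, the standard bound is $O(mk)$. We construct a learner that needs only $m\exp(O(\sqrt{\log k\log\log k}))$ steps. It stores a map, but has no critic, inverse model, restarts or knowledge of the parameters. In the worst case, the critic therefore saves at most a factor $k^{o(1)}$.

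Two lower bounds limit this conclusion. The critic can save a factor of order $k$ when actions are stochastic. It can also save a factor of order $k$ in regret over repeated trials, relative to any learner whose expected regret is finite on every deterministic task.

## Introduction

In *Learning with an External Critic* (LEC), a mentor tells the learner whether its last action was optimal. Whitehead [1991, Theorem 10] bounded the expected time of such a learner by $k|S|b/P_{\text{critic}}$. Here $|S|$ is the number of states, $b$ the number of actions per state, $k$ the depth, and $P_{\text{critic}}$ the probability of feedback.

His state spaces have two separate properties. Every action can be undone, and every action changes the distance to the goal by at most one. The first property permits backtracking, so depth-first search can stand in for the critic. This paper studies the second property alone. It says that mistakes are cheap, but it gives no way of recognizing a mistake or of returning to where one was made.

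The main result is that this property nevertheless makes the critic almost unnecessary for reaching the goal, provided actions are deterministic. The learner uses the property to certify that whole regions are far from the goal, and then walks through them without trying their remaining actions. We also prove lower bounds, with and without a critic, that mark how far the improvement can go.

Results are stated and discussed first. All proofs are collected in the appendix.

## Setback in state spaces

**Definition 1 (task)** *A* task *has $n$ non-goal states, a goal state $G$ and a start state. The non-goal states have $m$ actions in total. Unless stated otherwise, actions are deterministic. The least number of steps from $x$ to $G$ is written $d(x)$ and is assumed finite for every $x$. We put $k=\max_x d(x)$ and $i=d(\text{start})$.*

Note that $k\le n\le m$.

**Definition 2 (setback)** *The* setback *of a task is the least integer $\mu\ge1$ such that $d(y)\le d(x)+\mu$ for every action $x\to y$. The* gap *of that action is $1+d(y)-d(x)$.*

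Optimal actions have gap $0$, and all others have gap between $1$ and $\mu+1$. Whitehead calls a space *uniformly $k$-bounded* if each non-goal state has $b_-$, $b_=$ and $b_+$ actions that change $d$ by $-1$, $0$ and $+1$, where the last kind leaves $d$ unchanged at depth $k$. Such a space has setback $1$. It is *homogeneous* if every action also has an inverse. A bound on the cost of one mistake is also used in imitation learning, where an expert is available [Ross *et al.*, 2011].

**Definition 3 (learner)** *An* unaided learner *observes the name of its current state, the names of the actions available there, and whether it is at the goal. Its memory and computation are unrestricted. An* LEC learner *is also told after each step, independently with probability $P_{\text{critic}}$, whether that step was optimal.*

**Definition 4 (search time and regret)** *The* search time *is the number of steps until $G$ is first reached. In repeated trials, the learner is returned to the start whenever it reaches $G$. Its* regret *is the sum of the gaps of all its steps in all trials.*

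Gaps telescope, so every completed trial satisfies

$$\text{length}=i+\text{sum of gaps}. \tag{1}$$

Finite regret therefore means that the learner eventually follows only optimal paths.

## LEC Analysis

Equation 1 removes the factor $k$ from Whitehead's bound, and makes invertibility unnecessary.

**Theorem 5** *An LEC learner that never repeats a criticized action has expected regret at most $(\mu+1)(m-n)/P_{\text{critic}}$. Its expected search time exceeds $i$ by at most the same amount.*

For $P_{\text{critic}}=1$, little further improvement is possible.

**Theorem 6** *Let $b\ge2$, $n>\mu$ and $P_{\text{critic}}=1$. There is a state space with setback $\mu$ and $b$ actions per state, homogeneous when $\mu=1$, with the following properties.*

1. *For every deterministic LEC learner and every start, some naming of the actions forces search time at least $i+(\mu+1)(b-1)(n-\mu)$.*
2. *For every randomized LEC learner started at depth $n$, some naming forces expected search time at least $i+\frac12(\mu+1)(b-1)(n-\mu)$.*

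Both theorems are elementary. They set $\Theta(\mu m)$ as the benchmark for an unaided learner.

## Doing without the critic

Earlier work offers three ways to shorten search.

The first is optimism. Koenig and Simmons [1993; 1996] showed that Q-learning reaches the goal in $O(mk)$ steps once actions are penalized or values are initialized optimistically. They also showed that, on general state spaces, no uninformed learner has a better worst-case order of growth. The map-based form of optimism is the *nearest-first rule* [Koenig and Smirnov, 1996]. It walks by known actions to the nearest state that is the goal or has an untried action, and tries such an action. A walk from $x$ takes at most $d(x)$ steps, so the regret is at most $(k+1)m$. We know of no earlier bound that improves on $O(mk)$ under bounded setback alone.

The second is to map the whole space. This takes $O(m)$ steps in Eulerian graphs, and good bounds are known for graphs that are close to Eulerian [Deng and Papadimitriou, 1999; Albers and Henzinger, 2000; Fleischer and Trippen, 2005].

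The third is to supply estimates of $d$, as in real-time heuristic search [Korf, 1990] and search with predictions [Banerjee *et al.*, 2023]. This substitutes another source of outside knowledge for the critic.

Bounded setback helps neither the nearest-first rule nor mapping.

**Theorem 7** *For $b\ge4$ and $L\ge1$, there is a uniformly $k$-bounded state space $X_{b,L}$, with $b$ actions per state, $n=3L+2$ and $k=2L+2$, that has the following properties for a suitable start.*

1. *Every solution that tries all actions has at least $(b-3)L(L+1)$ steps.*
2. *For some order of trying actions, the nearest-first rule has search time at least $(b-3)L(L+1)$.*

Both bounds are $\Omega(mk)$. A faster learner must leave some actions untried, even when they are the closest ones.

## Search Time Analysis

Call an action that has been tried an *edge*. Call a non-goal state *complete* if all its actions have been tried.

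**Definition 8 (height)** *For $\lambda>0$, a* $\lambda$-labeling *is a function $h$ from states to $[0,\infty)$ such that*

$$h(x)\ge h(y)-\lambda\quad\text{for every edge }x\to y, \tag{2}$$

$$h(x)\ge 1+\min_{x\to y}h(y)\quad\text{for every complete }x. \tag{3}$$

*If one exists, the pointwise least one is the* $\lambda$-height.

Heights depend only on what the learner has seen. For $\lambda\ge\mu$, the function $d$ is a $\lambda$-labeling, so the height is a lower bound on $d$.

Inequality 3 is the backup of real-time search [Korf, 1990]. Inequality 2 resembles bidirectional pathmax [Felner *et al.*, 2005], and lets a state acquire height while it still has untried actions. Together they define the least progress measure of an energy game, which can be computed by value iteration [Brim *et al.*, 2011].

A learner that walks downhill faces a difficulty: each new edge may raise the height of its own position. Such a rise can be charged to recently visited states, whose heights rise too. The charge is efficient only while heights are not much larger than the length of the last walk. We therefore use a sequence of heights with growing ceilings. When one height reaches its ceiling, the next guides the learner back to a state where the first is zero.

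A *run* has integer parameters $\nu\ge1$, $K\ge1$ and $R\ge2$, where $\nu$ is a guess at the setback. For $0\le j\le K$, put

$$\lambda_j=\nu\,(2-j/K),$$

and let $h_j$ be the current $\lambda_j$-height. Figure 1 gives the algorithm, with $x$ always denoting the current state.

> **Run.** Mark every action untried and call Climb($K$). Stop immediately if $G$ is reached or if no $\nu$-labeling exists.
>
> **Climb(0).** Execute an untried action.
>
> **Climb($j$), for $j\ge1$.**
> 1. Call Transit($j$).
> 2. Call Climb($j-1$).
> 3. If $h_j(x)\ge R^j$, return. Otherwise go to 1.
>
> **Transit($j$).** While $h_{j-1}(x)>0$:
> 1. If some edge $x\to y$ has $h_{j-1}(y)=h_{j-1}(x)+\lambda_{j-1}$, follow it.
> 2. Otherwise follow an edge $x\to y$ with $h_j(y)\le h_j(x)-1$.
>
> Figure 1: One run of the unaided learner.

The first rule of Transit moves uphill and ignores any untried actions at $x$. The small difference between $\lambda_{j-1}$ and $\lambda_j$ ensures that such a move still makes progress.

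**Theorem 9** *On any task, a run ends within*

$$(13\nu K)^K\,(m+13KRn)$$

*steps. If $\nu\ge\mu$ and $R^K>k$, it ends at the goal.*

The cost bound holds even when the parameters are wrong, so they can be guessed.

**Theorem 10** *There is a deterministic unaided learner, given no information about the task, whose search time is at most*

$$m\,\Phi\,(\log_2\Phi)^3,\qquad\text{where }\Phi=28K\,(26\mu K)^K\,k^{1/K},$$

*simultaneously for every integer $K\ge1$.*

**Corollary 11** *For $k\ge16$, this search time is at most*

$$m\cdot\exp\!\Big(O\big(\sqrt{\ln k\cdot\ln(\mu\ln k)}\,\big)\Big),$$

*with an absolute implied constant. It is therefore $m\,k^{o(1)}$ whenever $\mu=k^{o(1)}$, and in particular on all uniformly $k$-bounded state spaces.*

With boundedly many actions per state and bounded setback, the guarantee falls from $O(n^2)$ to $n^{1+o(1)}$. By Theorem 6, the exponent $1$ is the best possible even with a perfect critic.

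## Limits of unaided learning

Reaching the goal is easier than learning an optimal path to it. For the latter, a known setback still gives an improvement over $O(mk)$ when $\mu$ is small compared with $k$.

**Theorem 12** *There is a deterministic unaided learner that, given $\mu$, has regret at most*

$$(\mu+1)m+\sqrt{2(\mu+1)\,mnk}.$$

In contrast to Theorem 10, the knowledge of $\mu$ cannot be dropped.

**Theorem 13** *Suppose an unaided learner, possibly randomized, has finite expected regret on every deterministic task. Then on $X_{b,L}$, from a suitable start, its regret is almost surely at least $(b-3)L(L+1)=\Omega(mk)$.*

Among such learners, the nearest-first rule thus has the optimal worst-case order even at setback $1$. The learner of Theorem 5 does not know $\mu$ either, but with $P_{\text{critic}}=1$ its regret on $X_{b,L}$ is at most $2m$.

Determinism is also essential. For stochastic actions, let $d(x)$ be the least expected number of steps to the goal.

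**Theorem 14** *For $b\ge3$, there is a family of stochastic tasks with $b$ actions per state and $k\le2n$, in which no transition increases $d$ by more than $1$. With $P_{\text{critic}}=1$, an LEC learner has expected search time at most $2n+2m$ on each of them. Every unaided learner has expected search time at least $(b-2)n^2/4$ on one of them.*

## Conclusions

The table gives worst-case bounds for deterministic tasks of setback $1$. The lower bounds are attained with $k=\Theta(n)$.

| Learner | Search time | Regret |
|---|---|---|
| Perfect critic | $\Theta(m)$ | $\Theta(m)$ |
| Unaided, setback known | $m\,k^{o(1)}$ | $O(m\sqrt k)$ |
| Unaided, required to succeed on every deterministic task | $m\,k^{o(1)}$ | $\Theta(mk)$ |

For reaching the goal, cheap mistakes account for almost all of the worst-case guarantee of LEC. The critic keeps a large advantage in identifying an optimal path when the setback is unknown, and in telling a useless stochastic action from an unlucky one. It also allows a much simpler learner, since ours must store a map and recompute heights.

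Two gaps remain. We have not determined whether an unaided learner can achieve search time $O(\mu m)$. Nor have we determined the best regret for a known constant setback, which lies between $\Omega(m)$ and $O(m\sqrt k)$.

## Appendix

### Proof of Theorem 5

Every non-goal state has an optimal action, which is never criticized. Each of the at most $m-n$ non-optimal actions is executed at most $1/P_{\text{critic}}$ times in expectation and has gap at most $\mu+1$. This bounds the regret. A trial that never ends has infinite total gap, so trials end almost surely. Equation 1 then bounds the search time. ∎

### Proof of Theorem 6

The states are $0,\dots,n$, with $G=0$. State $x\ge1$ has one action leading to $x-1$, and $b-1$ wrong actions leading to $\min(x+\mu,n)$. Actions at $G$ lead to $1$. Thus $d(x)=x$, and wrong actions at $x\le n-\mu$ have gap $\mu+1$. We may assume that the learner reaches the goal almost surely.

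Against a deterministic learner, let the correct action at each state be the last of the $b$ to be tried. Let $x$ be the highest state visited. The learner must move from $x$ to $x-1$, and before that it tries a wrong action at $x$. Hence $x=n$. It therefore uses the correct action at every state, and so tries every wrong action. Apply Equation 1.

Against a randomized learner, choose the correct actions independently and uniformly. From state $n$, all of them must be found. At each state, the number of distinct wrong actions tried before the correct one is uniform on $\{0,\dots,b-1\}$. Apply Equation 1 and average. ∎

### Proof of Theorem 7

The space consists of a trunk $t_0=G,t_1,\dots,t_{L+2}$ and two columns $c_1,\dots,c_L$ and $u_1,\dots,u_L$. Write $s=t_{L+2}$. Each non-goal state has one down action, two up actions and $b-3$ level actions.

- Down and up actions decrease and increase the index by one.
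- The down actions of $c_1$ and $u_1$ lead to $s$. The up actions of $s$ lead to $c_1$, and those of $c_L$ and $u_L$ are self-loops.
- The level actions of $c_r$, called *crossings*, lead to $u_r$. All other level actions are self-loops.

Then $d(t_r)=r$ and $d(c_r)=d(u_r)=L+2+r$, so the space is uniformly $k$-bounded.

Consider any walk that starts on the trunk. Between a crossing at $c_r$ and the preceding visit to $s$, it makes at least $r$ moves of gap $2$. These stretches are disjoint, because the column $c$ can be re-entered only through $s$. Trying every crossing therefore accumulates a total gap of at least

$$(b-3)\sum_{r=1}^L2r=(b-3)L(L+1). \tag{4}$$

With start $t_1$, this proves part 1.

For part 2, let $t_1$ try its two up actions first. Let every other trunk state try its level actions, then its down action, then its up actions. Apart from self-loops, the learner visits $t_1,t_2,t_1,t_2,t_3,t_2,t_3,\dots$. It arrives at $s$ with $t_2,\dots,t_{L+1}$ complete and the down action of $s$ already tried.

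From then on, any route to $t_1$ passes through $s$ and takes $L+1$ further steps. While some crossing is untried, a state with an untried action lies within $L$ known steps of $s$. So every crossing is tried before the learner returns to $t_1$, and Equation 4 applies. ∎

### Proof of Theorem 9

**Lemma 15** *If a $\lambda$-labeling exists, there is a least one, $h$, with the following properties.*

1. *It does not decrease when edges are added or $\lambda$ is decreased, as long as a labeling still exists.*
2. *If $h(x)=0$, then $x$ is not complete.*
3. *If $h(x)>0$, then either some edge $x\to y$ has $h(y)=h(x)+\lambda$, or $x$ is complete and every edge $x\to y$ has $h(y)\ge h(x)-1$.*

*Proof.* The right sides of Inequalities 2 and 3 are monotone in $h$, so the pointwise infimum of all labelings is a labeling. Adding edges or decreasing $\lambda$ shrinks the set of labelings, which gives part 1. Part 2 follows from Inequality 3.

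If part 3 failed, every constraint with $h(x)$ on the left would be strict. Lowering $h(x)$ slightly would preserve those constraints and could only help the others. This contradicts minimality. ∎

While a run is in progress, a $\nu$-labeling exists. Since $\lambda_K=\nu$, all the heights exist, and

$$h_0\le h_1\le\dots\le h_K.$$

Put $\varepsilon=1/(3K)$. As $\lambda_{j-1}\le2\nu$,

$$(1-\varepsilon)\lambda_{j-1}-\lambda_j=\nu/K-\varepsilon\lambda_{j-1}\ge\nu\varepsilon\ge\varepsilon. \tag{5}$$

A transit follows only existing edges. It therefore changes no height and cannot reach the goal, so a run never stops in the middle of one.

**Lemma 16** *Transit($j$) is well defined and visits finitely many distinct states $v_0,\dots,v_L$. Moreover:*

1. *$\varepsilon L\le h_j(v_0)$;*
2. *$h_{j-1}(v_u)\le L-u$ for every $u$;*
3. *if $h_{j-1}(v_u)\le h_{j-1}(v_0)$, then $h_j(v_u)\le h_j(v_0)-\varepsilon u$.*

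*Proof.* Let $g=h_j-(1-\varepsilon)h_{j-1}$, so that $0\le g\le h_j$. We show that every move lowers $g$ by at least $\varepsilon$.

Under the first rule, $h_{j-1}$ rises by exactly $\lambda_{j-1}$, while $h_j$ rises by at most $\lambda_j$. Inequality 5 gives the required drop.

If the first rule does not apply, Lemma 15 shows that $x$ is complete and that no edge out of $x$ lowers $h_{j-1}$ by more than $1$. Inequality 3 for $h_j$ supplies the edge required by the second rule. Along it, $g$ changes by at most $-1+(1-\varepsilon)=-\varepsilon$.

Hence the states are distinct, the transit ends, and $g(v_u)\le g(v_0)-\varepsilon u$. Parts 1 and 3 follow. Part 2 holds because $h_{j-1}(v_L)=0$ and no move lowers $h_{j-1}$ by more than $1$. ∎

Every call of Climb($j$) begins at a state with $h_j=0$. For $j=K$ there are no edges yet, and for $j<K$ the call follows Transit($j+1$). In particular, Climb(0) always has an untried action available. Each pass through the loop of Climb($j$) tries at least one new action, so the run is finite.

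Let $T_j$ be the total number of steps taken inside calls of Climb($j$), including their subcalls. Then $T_0\le m$, and $T_K$ is the length of the run.

**Lemma 17** *For $1\le j\le K$,*

$$T_j\le(1+12\nu K)\,T_{j-1}+150\,\nu K^2Rn.$$

*Proof.* Call one pass through the loop of Climb($j$) a *round*. The first round of each call has an empty transit, since $h_{j-1}\le h_j=0$ at its start. Call all other rounds *proper*. Then $T_j-T_{j-1}$ is the total length of the transits in proper rounds.

Define

$$W=\sum_{v\ne G}\min\{h_j(v),R^j\},\qquad q=\left\lfloor\frac{\varepsilon R^{j-1}}{8\nu}\right\rfloor .$$

Every term of $W$ is nondecreasing in time, and $0\le W\le nR^j$.

Fix a proper round, and use the following notation.

- Its transit is $v_0,\dots,v_L$, and its call of Climb($j-1$) takes $\sigma$ steps.
- $a$ is the value of $h_j(v_0)$ at its start. The preceding round did not return, so $a<R^j$.
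- $a'$ is the value of $\min\{h_j(x),R^j\}$ at its end.
- $\Delta W$ is the increase of $W$ during the round.

If the run is cut off during this round, by reaching the goal or by losing its last $\nu$-labeling, set $a'=\Delta W=0$ instead. We claim that

$$\frac{\varepsilon L}{2}\le a-a'+2\nu\sigma+\frac{\Delta W}{q+1}. \tag{6}$$

For a round that is cut off, this follows from part 1 of Lemma 16. For any other proper round, we first show that

$$q\le h_{j-1}(v_0)\le L\qquad\text{and}\qquad 4\nu q\le\varepsilon L/2. \tag{7}$$

Part 2 of Lemma 16 gives $h_{j-1}(v_0)\le L$. If $j=1$, then $q=0$, and the remaining inequalities are trivial. If $j\ge2$, a call of Climb($j-1$) has just returned at $v_0$. Hence $h_{j-1}(v_0)\ge R^{j-1}$, and they follow from the definition of $q$.

Now consider the $q+1$ distinct states $v_u$ with $L-q\le u\le L$. At the start of the round, each has $h_{j-1}(v_u)\le q\le h_{j-1}(v_0)$. By part 3 of Lemma 16, its term in $W$ is then at most

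$$a-\varepsilon L+\varepsilon q.$$

At the end of the round, a path of at most $q+\sigma$ edges leads from $v_u$ to the current state. By Inequality 2 and $\lambda_j\le2\nu$, its term in $W$ is now at least

$$a'-2\nu(q+\sigma).$$

By Equation 7, $(2\nu+\varepsilon)q\le\varepsilon L/2$. Each of these $q+1$ terms has therefore grown by at least $a'-a+\varepsilon L/2-2\nu\sigma$. No other term has decreased, so Inequality 6 follows.

It remains to sum Inequality 6 over all proper rounds. We treat the three terms on its right side in turn.

- Within one call, the differences $a-a'$ telescope. If the call returns, its last $a'$ equals $R^j$, so their sum is at most $0$. At most one call of Climb($j$) is cut off. If that call has a proper round, its sum is less than $R^j$. In that case $R^{j-1}\le n$: this is trivial for $j=1$, and for $j\ge2$ the transit visits more than $R^{j-1}$ distinct states. The differences thus total at most $Rn$.
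- The values $\sigma$ total at most $T_{j-1}$.
- The values $\Delta W/(q+1)$ total at most $nR^j\cdot8\nu/(\varepsilon R^{j-1})=24\nu KRn$.

Consequently

$$\frac{\varepsilon}{2}\,(T_j-T_{j-1})\le2\nu T_{j-1}+25\nu KRn.$$

Multiplying by $2/\varepsilon=6K$ proves the lemma. ∎

Lemma 17 implies

$$T_j+13KRn\le13\nu K\,(T_{j-1}+13KRn).$$

Iterating from $T_0\le m$ gives the bound of Theorem 9.

If $\nu\ge\mu$, then $d$ is always a $\nu$-labeling, so $h_K\le k$. If also $R^K>k$, then Climb($K$) cannot return. The run can then end only at the goal. ∎

### Proof of Theorem 10 and Corollary 11

List all triples $(\nu,K,R)$ with $\nu\in\{1,2,4,\dots\}$, $K\ge1$ and $R\in\{2,4,8,\dots\}$, in increasing order of

$$F=14KR\,(13\nu K)^K.$$

Perform one run for each triple, starting wherever the previous run ended. By Theorem 9 and $n\le m$, a run takes at most $Fm$ steps.

Fix $K$. Take the least admissible $\nu\ge\mu$ and the least admissible $R$ with $R^K>k$. Then $\nu\le2\mu$ and $R\le2k^{1/K}$, so this triple has $F\le\Phi$. Its run reaches the goal if no earlier run has done so.

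For any triple with $F\le\Phi$, the integers $1+\log_2\nu$, $K$ and $\log_2R$ all lie between $1$ and $\log_2\Phi$. There are thus at most $(\log_2\Phi)^3$ such triples. This proves Theorem 10.

For the corollary, put $y=\ln(\mu\ln k)$ and $K=\lceil\sqrt{(\ln k)/y}\,\rceil$. Since $k\ge16$ and $\mu\le k$, we have $1\le y\le2\ln k$ and $K\le\ln k$. Hence

$$\ln\Phi=O\big(Ky+(\ln k)/K\big)=O\big(\sqrt{y\ln k}\,\big).\qquad∎$$

### Proof of Theorem 12

Let $h$ be the least $\mu$-labeling that also satisfies $h(y)\ge h(x)-1$ on every edge $x\to y$. The function $d$ meets all these constraints. As in Lemma 15, $h$ exists, never decreases with time, and satisfies $h\le d$.

The learner keeps its edges from one trial to the next. It executes an untried action whenever one is available. Otherwise it follows an edge that lowers $h$ by $1$, which exists by Inequality 3.

Suppose a new action $x\to y$ changes $h$ to $h'$. Put $\Delta=h'-h\ge0$ and $\rho=\Delta(x)$. We claim that

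$$\sum_v\Delta(v)\ge\frac{\rho^2}{2(\mu+1)}. \tag{8}$$

The function $h'$ vanishes at some visited state $z$, since otherwise a constant could be subtracted on all visited states. If $z$ is newly visited, then $z=y$, so $\rho\le h'(x)\le1$, and Inequality 8 is immediate.

Otherwise $\Delta(z)=0$. All trials have the same start, so the old edges, with directions ignored, contain a simple path from $x$ to $z$. Across an old edge, the increments of $h$ and $h'$ both lie in $[-1,\mu]$. Hence $\Delta$ changes by at most $\mu+1$ at each step of the path, and

$$\sum_v\Delta(v)\ge\sum_{t\ge0}\max\{0,\rho-t(\mu+1)\}\ge\frac{\rho^2}{2(\mu+1)}.$$

The sum of $h$ never exceeds $nk$, and there are at most $m$ new actions. By Inequality 8 and Cauchy–Schwarz,

$$\sum\rho\le\sqrt{2(\mu+1)mnk}.$$

Charge each step $1$ plus the change in the height of the learner's position. A step along an old edge has charge $0$. A new action has charge $1+h'(y)-h(x)\le1+\mu+\rho$. A trial begins at height at most $i$, and heights are nonnegative. So each trial ends, and its length exceeds $i$ by at most its total charge. Summing over trials proves the theorem. ∎

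### Proof of Theorem 13

We use a change of environment in the manner of Lai and Robbins [1985]. Start at $s$, so that $i=L+2$. Fix a crossing at $c_r$, and form a second task by redirecting it to $G$. The optimal length in the second task is $r+1\le L+1$.

With the same random choices, the learner behaves identically in both tasks until it tries this crossing. If it never does, then in the second task every trial is too long or some trial never ends. Its regret there is then infinite, so this event has probability zero.

Every crossing is therefore tried almost surely. The count in Equation 4 remains valid across trials, since each trial begins at $s$. ∎

### Proof of Theorem 14

We hide a single useful action, as in the lower bound of Jaksch *et al.* [2010]. Place states $1,\dots,n$ on a line, with left and right actions that become self-loops at the ends. The other $N=(b-2)n$ actions are self-loops, except for one *exit* at a state $x^*$. The exit leads to $G$ with probability $1/n$ and otherwise stays in place. Then $d(x)=n+|x-x^*|\le2n$.

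An LEC learner that never repeats a criticized action makes at most $m$ non-optimal steps, each raising $d$ by at most $1$. Every other step lowers $d$ by $1$ in expectation. Its expected search time is therefore at most $2n+2m$.

Run an unaided learner for $T=\lfloor Nn/2\rfloor$ steps in the space with no exit, and let $N_a$ count its executions of action $a$. If $a$ is the exit, the probability of reaching $G$ within $T$ steps is at most $\mathbb E[N_a]/n$. The average of this quantity over the $N$ candidates is at most $T/(Nn)\le1/2$. For some choice of exit, the expected search time is thus at least $(T+1)/2\ge Nn/4$. ∎
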